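# Implicit Regularization in Matrix Sensing beyond Commuting Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when gradient flow on a full-rank factorization $X=UU^\top$ selects the same solution of a matrix sensing problem as mirror descent, namely the minimizer of a combination of the nuclear norm and the negative von Neumann entropy. This was known for commuting sensing matrices. We show that the governing condition is that their span be closed under double commutators, that is, a Lie triple system. Under this condition the flow converges to the mirror descent solution for all realizable observations and every initialization size. Without it, the conclusion fails for almost every choice of sensing matrices with that span. For orthonormal sensing matrices, and for gradient descent with a finite step size, we obtain necessary and sufficient conditions with no exceptional set. These criteria identify all matrix completion patterns on which the two algorithms agree, and they are incompatible with the restricted isometry property unless nearly the whole matrix is measured. We also prove that the flow reaches a global minimizer for almost all sensing matrices, whatever their number, and we describe exactly which positive definite solutions it can reach after warm starts.

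## 1 Introduction

In matrix sensing, an unknown matrix $X^\star$ is estimated from measurements $y_i=\langle A_i,X^\star\rangle$, $i=1,\dots,m$. When there are fewer measurements than unknowns, many matrices fit the data, and an unregularized algorithm has to choose among them. For gradient methods on the factorization $X=UU^\top$, this choice is a standard model of implicit regularization.

Gunasekar et al. [12] conjectured that gradient flow from a vanishing initialization minimizes the nuclear norm, and proved this for commuting $A_i$, assuming convergence. The conjecture is false in general [17], although recovery holds under a strong restricted isometry property [16]. Wu and Rebeschini [26] showed that mirror descent with the spectral entropy minimizes an explicit function for arbitrary sensing matrices. They transferred this description to gradient flow, at every initialization size and with a proof of convergence, again for commuting $A_i$. Their simulations show the two algorithms returning similar estimates well outside the commuting case. Commutativity is also assumed in [2] and in the recent work [7].

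A related literature asks when the *trajectory* of a reparametrized gradient flow is a mirror flow [1, 11, 18], possibly after a change of time [3, 24]. Li et al. [18] prove that commuting parametrizations suffice, and they give a Lie bracket condition that is necessary for such an equivalence at all initializations. These results do not decide when the *limits* agree, which is what matters for implicit regularization. It was observed in [12] that commutators allow the flow to be steered almost anywhere if the residuals are replaced by arbitrary controls. That observation leaves open what the residuals of an actual least squares problem do.

### 1.1 Our contributions

We say that the sensing matrices have the *mirror property* if gradient flow converges to the mirror descent solution for all realizable observations. Let $L$ be their span.

Our main result (Theorem 1) shows that the mirror property holds if $[A,[A,B]]\in L$ for all $A,B\in L$, and otherwise fails for almost every basis of $L$. The positive part assumes neither convergence nor the existence of a positive definite solution. It covers cases in which the two algorithms follow different paths to the same limit.

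Orthonormal bases, which occur in matrix completion, can be exceptions to the negative part. For them we give an exact criterion (Theorem 2), and show that the limits always agree only if every trajectory is confined to a commuting family. For gradient descent with a finite step size, the exact condition is that $L$ be closed under squaring (Proposition 3).

We then apply these criteria to the two estimation problems of [26]. Under the restricted isometry property they all fail, unless the null space of the measurements has dimension at most one (Theorem 4). In matrix completion, the algorithms agree precisely on unions of complete bipartite patterns, and otherwise disagree for almost every low-rank target (Corollary 5).

Finally, we prove global convergence for almost all sensing matrices (Theorem 6). We also show that the Lie triple system generated by $L$ describes exactly how the solution can depend on earlier training (Theorem 7).

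The geometric fact behind the positive results is classical: $\exp(L)$ is totally geodesic in the positive definite cone exactly when $L$ is a Lie triple system [13, 21]. To our knowledge, the characterizations of implicit bias given here are new.

## 2 Background

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $N=n(n+1)/2$ for their dimension, and $\|\cdot\|$ for the Frobenius norm of a matrix. The commutator is $[A,B]=\operatorname{ad}_AB=AB-BA$. Unless stated otherwise, $A_1,\dots,A_m\in\mathbb S^n$ are linearly independent. We denote the orthogonal projections onto $L$ and $L^\perp$ by $P_L$ and $P_{L^\perp}$. Let $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$ and
$$f(X)=\frac1{2m}\sum_{i=1}^m(\langle A_i,X\rangle-y_i)^2. \tag{1}$$
We call $y$ *realizable* if $y=\mathcal A(X^\star)$ for some $X^\star\succeq0$. In that case $\nabla f(X)=\mathcal W(X-X^\star)$, where $\mathcal W(B)=\frac1m\sum_i\langle A_i,B\rangle A_i$ is positive definite on $L$ and zero on $L^\perp$.

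Up to a constant rescaling of time, gradient flow on $U\mapsto f(UU^\top)$, $U\in\mathbb R^{n\times n}$, reads
$$\dot U_t=-\tfrac12G_tU_t,\qquad \dot X_t=-\tfrac12(G_tX_t+X_tG_t), \tag{2}$$
where $X_t=U_tU_t^\top$ and $G_t=\nabla f(X_t)\in L$. The default initialization is $X_0=\alpha I$ with $\alpha>0$. Since $\frac d{dt}f(X_t)=-\|G_tU_t\|^2=-4\|\dot U_t\|^2$, the flow exists for all time. The matrix $U_t$ solves a linear equation, so it stays invertible.

For realizable $y$, let $X^{\rm MD}$ be the unique minimizer of
$$\Psi_\alpha(X)=\Big(\log\frac1\alpha-1\Big)\operatorname{tr}X+\operatorname{tr}(X\log X) \tag{3}$$
over $\{X\succeq0:\mathcal A(X)=y\}$. By [26, Theorem 2], mirror descent with the spectral entropy and a small step size converges from $\alpha I$ to $X^{\rm MD}$. For a positive definite solution $X$ of $\mathcal A(X)=y$, the optimality condition is
$$X=X^{\rm MD}\iff \log(X/\alpha)\in L. \tag{4}$$
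The substitution $(X,y,t)\mapsto(X/\alpha,y/\alpha,\alpha t)$ shows that the mirror property does not depend on $\alpha$.

In view of (4), we follow $H_t=\log(X_t/\alpha)$. In an eigenbasis of $X_t$, with eigenvalues $x_i$, the derivative of the logarithm multiplies the $(i,j)$ entry by $(\log x_i-\log x_j)/(x_i-x_j)$. Hence
$$\dot H_t=-\Lambda(H_t)G_t,\qquad \Lambda(H)=\frac{\operatorname{ad}_H/2}{\tanh(\operatorname{ad}_H/2)}=1+\frac1{12}\operatorname{ad}_H^2+\cdots. \tag{5}$$
Continuous-time mirror descent is the same equation with $\Lambda=1$.

**Definition 1.** A subspace $M\subseteq\mathbb S^n$ is a *Lie triple system* if $[A,[A,B]]\in M$ for all $A,B\in M$. We write $\widehat L$ for the smallest Lie triple system containing $L$.

By polarization and the Jacobi identity, this is equivalent to the usual requirement $[M,[M,M]]\subseteq M$. For fixed $H$, the operator $\Lambda(H)$ is a polynomial in $\operatorname{ad}_H^2$. Therefore
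$$\Lambda(H)M\subseteq M\quad\text{for every Lie triple system $M$ and every } H\in M. \tag{6}$$

## 3 Algorithmic regularization of gradient flow

**Theorem 1 (General case).**

1. *If $L$ is a Lie triple system, then for every $\alpha>0$ and every realizable $y$, the flow (2) converges and $X_\infty=X^{\rm MD}$.*
2. *If $L$ is not a Lie triple system, then the following holds for almost every basis $A_1,\dots,A_m$ of $L$ and every $\alpha>0$. For almost every $y$ in a neighborhood of $\mathcal A(\alpha I)$, the flow converges to a zero of $f$ other than $X^{\rm MD}$.*

*If $2\le m<N$, the conclusion of part 2 holds for almost every $m$-tuple of symmetric matrices.*

*Proof sketch.* In part 1, equations (5) and (6) keep $H_t$ in $L$. It remains to exclude divergence and to identify singular limits, for which (4) is unavailable. The second point needs care, because maximum entropy solutions can be discontinuous in the data when the constraints do not commute [25]. We rotate every $H_t$ into one commuting subspace by symmetries of $L$, where both questions become polyhedral. In part 2, we expand $P_{L^\perp}H_\infty$ in the initial residual. The cubic term is an integral of double commutators along the linearized trajectory. It cannot vanish for all weightings of the measurements unless $L$ is a Lie triple system. See Appendix B.1. ∎

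**On the scope of part 1.** The symmetric elements of any Lie algebra of matrices form a Lie triple system. Non-commuting examples include:

- the span of pairwise anticommuting matrices with $A_i^2=I$;
- the space of all $A\otimes I+I\otimes B$, which corresponds to observing both partial traces;
- the symmetric matrices that commute with a given group of orthogonal matrices.

The basis of $L$ may be arbitrarily ill-conditioned. As $\alpha\to0$, every cluster point of $X^{\rm MD}$ minimizes the nuclear norm among positive semidefinite solutions. So the conjecture of [12] holds for every Lie triple system.

When the $A_i$ are orthonormal, the linearized trajectory is a straight line and the cubic term vanishes. A higher-order term then decides the question.

**Theorem 2 (Orthonormal case).** *Suppose that the $A_i$ are pairwise orthogonal and have equal norms. The following are equivalent.*

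(a) *The mirror property holds.*

(b) *For all $Y\in L$ and all $k\ge1$,*
$$[Y,P_L(Y^k)]=0. \tag{7}$$

(c) *For every realizable $y$, all the matrices $H_t$ and $G_t$, $t\ge0$, lie in one commuting subspace of $L$. In particular, gradient flow coincides with continuous-time mirror descent.*

*Proof sketch.* Let $k$ be the first exponent for which (7) fails, and take $X^\star=\alpha(I+\varepsilon Y)$ with $Y$ generic. We show that the inner product of $H_\infty$ with $P_{L^\perp}(Y^k)$ equals $c\,\varepsilon^{k+2}\|[Y,P_L(Y^k)]\|^2+O(\varepsilon^{k+3})$ with $c>0$. The leading deviation has the same sign at all times, so it cannot cancel along the trajectory. See Appendix B.2. ∎

Every Lie triple system satisfies (7). Indeed, the self-adjoint operator $\operatorname{ad}_Y^2$ then commutes with $P_L$ and annihilates $Y^k$.

The converse is false. Let $L$ consist of the block matrices $\operatorname{diag}(S,2S)$ with $S\in\mathbb S^2$ traceless. Then $P_L(Y^k)$ is always a multiple of $Y$, while nonzero double commutators have the form $\operatorname{diag}(T,8T)\notin L$. Thus the words "almost every basis" in Theorem 1 cannot be replaced by "every basis".

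**On the step size.** For gradient descent, $U_{t+1}=(I-\frac\eta2G_t)U_t$, the condition is stricter. Let $w_{\max}$ be the largest eigenvalue of $\mathcal W$.

**Proposition 3.** *If $A^2\in L$ for all $A\in L$, then whenever the iterates $X_t$ of gradient descent converge to a zero of $f$, the limit is $X^{\rm MD}$. Otherwise, for every $0<\eta<2/(\alpha w_{\max})$, there are realizable observations for which they converge to a different zero of $f$.*

## 4 The estimation problem

### 4.1 Matrix sensing with restricted isometry property

The recovery guarantee for mirror descent in [26] assumes the restricted isometry property [22] at rank $5r$. In particular, no nonzero matrix of rank at most four lies in the null space $L^\perp$. This consequence alone rules out our criteria.

**Theorem 4.** *Suppose that $L^\perp$ contains no nonzero matrix of rank at most four. If $L$ satisfies (7), and in particular if it is a Lie triple system, then $L^\perp\subseteq\mathbb RI$.*

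For such a space with $m\le N-2$, the mirror property therefore fails for every orthonormal basis and for almost every other basis. It also fails almost surely for the Gaussian measurements simulated in [26], by Theorem 1. The agreement observed there is thus not an instance of an identity valid for all observations.

### 4.2 Rectangular matrices and matrix completion

Let $A_i\in\mathbb R^{n\times n'}$ be linearly independent, and run gradient flow on $f(UV^\top)$ with inner dimension $n+n'$. We initialize with $U_0U_0^\top=\beta I$, $V_0V_0^\top=\beta I$ and $U_0V_0^\top=0$. Setting
$$Z=\begin{pmatrix}U\\V\end{pmatrix},\qquad \overline A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$$
turns this into the flow (2) for $ZZ^\top$, with sensing matrices $\overline{A_i}/2$ and $\alpha=\beta$.

We compare it with mirror descent for the spectral hypentropy $\Phi_\beta$ [10], whose gradient applies $\operatorname{arcsinh}(\cdot/\beta)$ to the singular values. Started at zero with a small step size, that algorithm converges to the minimizer of $\Phi_\beta$ among the zeros of $f$ [26, Theorem 1].

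**Corollary 5.** *Fix $\beta>0$. Gradient flow converges to a zero of $f$ for every $y\in\mathbb R^m$. Its limit equals that of mirror descent for all $y$ if the $\overline{A_i}$ have the mirror property, and only for a null set of $y$ otherwise.*

*In matrix completion, the first alternative holds if and only if every connected component of the bipartite graph of observed entries is complete bipartite. For any other pattern and any $r\ge1$, the two algorithms return different completions of $X^\star=PQ^\top$ for almost all $P\in\mathbb R^{n\times r}$ and $Q\in\mathbb R^{n'\times r}$.*

The convergence statement is an instance of known results for imbalanced initializations [20]; see also [23]. Patterns with complete bipartite components were linked to nuclear norm minimization at vanishing initialization in [4]. The new content is the exact dichotomy at every initialization size.

## 5 General sensing matrices

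The result of [26] for commuting measurements has two parts: convergence, and a description of the limit. The first survives for typical sensing matrices, with no lower bound on $m$.

**Theorem 6.** *Suppose that $A_1U,\dots,A_mU$ are linearly independent for every nonzero $U\in\mathbb R^{n\times n}$ with $\mathcal A(UU^\top)=0$. Then, for every $y\in\mathbb R^m$ and every invertible $U_0$, the flow (2) converges and $X_\infty$ minimizes $f$ over the positive semidefinite cone. For each $m$, the hypothesis holds for almost every $m$-tuple.*

The issue is boundedness, since the sublevel sets of $f(UU^\top)$ can be unbounded. For factorized matrix sensing, boundedness was proved in [14] under a restricted isometry property at the rank of the factorization. At full rank, that assumption excludes underdetermined problems. Our hypothesis is a version at infinity of the constraint qualification in [5].

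The description of the limit survives only in a weaker form. Call a matrix *reachable* if it is obtained from $\alpha I$ by finitely many runs of gradient flow. All runs use the same sensing matrices, each has its own realizable observations, and each starts at the limit of the previous one. Mirror descent forgets such a history: by (4), a positive definite final limit depends only on the last observations.

**Theorem 7.** *For any sensing matrices, the reachable positive definite matrices are exactly $\alpha\exp(\widehat L)$. If $y$ has a positive definite solution, the reachable positive definite solutions of $\mathcal A(X)=y$ form a nonempty manifold of dimension $\dim\widehat L-\dim L$. For $m\ge2$, almost every $m$-tuple has $\widehat L=\mathbb S^n$.*

Thus gradient flow forgets positive definite warm starts if and only if $L$ is a Lie triple system. At the other extreme, training on two generic measurements can produce any positive definite matrix. This makes the steering observation of [12] exact, using only converged runs on least squares problems.

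## 6 Conclusion

We identified the algebraic conditions under which factorized gradient methods share the implicit bias of mirror descent. Gradient flow does so on Lie triple systems and, for almost every basis, on no other subspace. Orthonormal measurements are governed by (7), and finite step sizes by closure under squaring.

Three questions remain open. We have not classified the exceptional bases in Theorem 1 that are not orthonormal. We have not proved convergence of (2) for every tuple in the null set left by Theorem 6. Finally, our negative results concern exact agreement, and they give no lower bound on the discrepancy as $\alpha\to0$.

# Appendix

Appendix A collects four lemmas, and Appendix B proves the results of the main text. By scaling, we take $\alpha=\beta=1$ throughout and write $\Psi=\Psi_1$.

## A Preliminary lemmas

Equation (2) for $X_t$ is polynomial, so it also makes sense for complex symmetric $X_0$ and complex $y$.

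**Lemma 8 (Local convergence).** *Let $X^\circ\succ0$. There are $C,\mu>0$ and a complex neighborhood of $(X^\circ,\mathcal A(X^\circ))$ such that, for $(X_0,y)$ in this neighborhood,*
$$\|G_t\|\le Ce^{-\mu t}\|G_0\|,\qquad \|X_t-X_0\|\le C\|G_0\|\qquad(t\ge0).$$
*The limit $X_\infty$ exists and is holomorphic in $(X_0,y)$.*

*Proof.* The residual $r=\mathcal A(X)-y$ satisfies $\dot r=-K(X)r$, where $K(X)_{ij}=\frac1m\operatorname{tr}(A_iXA_j)$. The matrix $K(X^\circ)$ is positive definite. Hence $\operatorname{Re}\,r^*K(X)r\ge\mu|r|^2$ on a complex ball around $X^\circ$. While $X_t$ stays in this ball, we have $|r_t|\le e^{-\mu t}|r_0|$ and $\|\dot X_t\|=O(|r_t|)$. For a small enough neighborhood, $X_t$ therefore never leaves the ball. It converges uniformly in $(X_0,y)$, and a uniform limit of holomorphic maps is holomorphic. ∎

The next lemma follows the principle, used in [6], that a convergent overparametrized flow cannot stop while a growing direction remains.

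**Lemma 9 (Bounded trajectories).** *If $U_0$ is invertible and $U_t$ is bounded, then $U_t$ converges and $X_\infty$ minimizes $f$ over the positive semidefinite cone.*

*Proof.* A bounded gradient trajectory of an analytic function converges to a critical point [19]. Thus $U_t\to U_\infty$ with $G_\infty U_\infty=0$. By convexity of $f$, it suffices to show that $G_\infty\succeq0$.

Suppose not, and let $\Pi$ project onto the negative eigenspaces of $G_\infty$. Put $J=2\Pi-I$, so that $-JG_\infty\succeq\mu\Pi$ for some $\mu>0$. Choose $T$ with $\|G_t-G_\infty\|\le\mu/4$ for $t\ge T$, and choose a nonzero $v_T$ in the range of $\Pi$.

The vector $v_t=U_tU_T^{-1}v_T$ is bounded and solves $\dot v=-\frac12G_tv$. Let $q=v^\top Jv$. While $q>0$, we have $|v|^2\le2|\Pi v|^2$, and so
$$\dot q=-v^\top JG_tv\ge\mu|\Pi v|^2-\tfrac\mu4|v|^2\ge\tfrac\mu2|\Pi v|^2\ge\tfrac\mu2q.$$
Since $q(T)>0$, the function $q$ grows exponentially, a contradiction. ∎

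Call $Y\in L$ *regular* if it has the largest number of distinct eigenvalues among the elements of $L$. This number is the rank of $(I,Y,\dots,Y^{n-1})$, so the regular elements are open and dense in $L$. Let $\mathfrak a(Y)=\{B\in L:[B,Y]=0\}$. Part 3 below is the classical conjugacy argument for symmetric spaces [13].

**Lemma 10 (Regular elements).** *Let $Y$ be regular.*

1. *The compression of any $B\in L$ to an eigenspace of $Y$ is scalar. In particular, $\mathfrak a(Y)$ is a commuting subspace.*
2. *If $[B,P_L(B^j)]=0$ for all $B\in L$, then $P_L(D^j)\in\mathfrak a(Y)$ for all $D\in\mathfrak a(Y)$.*
3. *If $L$ is a Lie triple system, every $H\in L$ equals $QDQ^\top$ for some $D\in\mathfrak a(Y)$ and some $Q$ in the compact group $\mathcal K=\{Q\in O(n):QLQ^\top=L\}$.*

*Proof.* 1. The eigenvalues of $Y+sB$ near an eigenvalue $\lambda$ of $Y$ are $\lambda+s\nu+o(s)$, where $\nu$ runs over the eigenvalues of the compression. A non-scalar compression would therefore increase the number of distinct eigenvalues.

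2\. By part 1, any $D\in\mathfrak a(Y)$ close to $Y$ has the same eigenspaces as $Y$. Since $P_L(D^j)$ commutes with $D$, it commutes with $Y$. The identity $[Y,P_L(D^j)]=0$ is polynomial in $D$, so it holds on all of $\mathfrak a(Y)$.

3\. Let $D$ maximize $\langle D,Y\rangle$ over the $\mathcal K$-orbit of $H$, and let $S=[Y,D]$. The matrix $S$ is antisymmetric and $[S,L]\subseteq L$, so $e^{sS}\in\mathcal K$. Differentiating $\langle e^{sS}De^{-sS},Y\rangle$ at $s=0$ gives $0=\langle[S,D],Y\rangle=\|S\|^2$. ∎

**Lemma 11 (Limits).** *Let $M$ be a Lie triple system, and let $H_j\in M$ be such that $P_M(e^{H_j})$ is bounded. Then $e^{H_j}$ is bounded, and each cluster point $X$ minimizes $\Psi$ over $\{X'\succeq0:P_MX'=P_MX\}$.*

*Proof.* Apply Lemma 10 to $M$. Conjugation by $\mathcal K$ commutes with $P_M$ and preserves $\Psi$, and $\mathcal K$ is compact. We may therefore assume that all $H_j$ lie in one commuting subspace $\mathfrak a\subseteq M$. Diagonalize $\mathfrak a$, identify diagonal matrices with vectors, and write $x_j=e^{H_j}$. Since $\log x_j\in\mathfrak a$, the vector $x_j$ minimizes $\Psi$ among the nonnegative vectors with the same projection onto $\mathfrak a$.

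By Carathéodory's theorem, each point $b$ of the cone $P_{\mathfrak a}\mathbb R^n_+$ is a nonnegative combination of linearly independent generators $P_{\mathfrak a}e_i$. There are finitely many such sets of generators, so $b$ has a nonnegative preimage of norm at most $C|b|$. Hence $\Psi(x_j)$ is bounded above. As $\Psi$ is coercive, $x_j$ is bounded.

Let $x_j\to x$ along a subsequence. Let $X'\succeq0$ have the same projection onto $M$ as $x$, and let $x'$ be its diagonal. Then $v=x'-x$ is orthogonal to $\mathfrak a$, and $\Psi(x')\le\Psi(X')$ by Jensen's inequality.

Fix $s\in(0,1)$. In coordinates where $x$ vanishes, $v$ is nonnegative. In the other coordinates, $x+sv$ is positive. Thus $x_j+sv\ge0$ for large $j$, and $\Psi(x_j)\le\Psi(x_j+sv)$. Letting $j\to\infty$ and then $s\to1$ gives $\Psi(x)\le\Psi(x')\le\Psi(X')$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Part 1.** We first prove the following statement.

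(∗) *If $y$ is realizable and $H_t$ stays in a Lie triple system $M\subseteq L$, then the flow converges and $X_\infty=X^{\rm MD}$.*

Since $f(X_t)$ is non-increasing, $P_LX_t$ is bounded, and so is $P_MX_t$. By Lemma 11, $X_t$ is bounded. By Lemma 9, the flow converges to a zero $X_\infty$ of $f$. By Lemma 11 again, $X_\infty$ minimizes $\Psi$ over a set containing all positive semidefinite zeros of $f$. This proves (∗).

If $L$ is a Lie triple system, the vector field in (5) is tangent to $L$ by (6). Since $H_0=0$, we have $H_t\in L$ for all $t$, and (∗) applies.

**Part 2.** Every $y$ near $\mathcal A(I)$ equals $\mathcal A(I+Y)$ for a unique small $Y\in L$. By Lemma 8, the flow converges to a positive definite zero of $f$. Put $u_t=-G_t\in L$. By (5),
$$\Delta(Y):=P_{L^\perp}H_\infty=P_{L^\perp}\int_0^\infty(\Lambda(H_t)-1)u_t\,dt. \tag{8}$$
By (4), the limit is $X^{\rm MD}$ exactly when $\Delta(Y)=0$.

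The integrand is holomorphic in $Y$ on a fixed complex ball, where it is $O(e^{-\mu t})$. Thus $\Delta$ is analytic, and its Taylor coefficients can be computed under the integral. It suffices to show that one of them is nonzero, since the zeros of a nonzero analytic map form a null set.

To first order in $Y$, we have $H_t=z_t:=(1-e^{-t\mathcal W})Y$ and $u_t=\dot z_t$. The cubic term of $\Delta$ is therefore
$$\Delta_3(Y)=\frac1{12}P_{L^\perp}\int_0^\infty[z_t,[z_t,\dot z_t]]\,dt.$$
If $L$ is not a Lie triple system, there are orthonormal $A,B\in L$ with $[A,[A,B]]\notin L$. Choose a basis of $L$ for which $\mathcal WA=A$ and $\mathcal WB=2B$. For $Y=A+sB$ and $a=1-e^{-t}$,
$$z_t=aA+s(2a-a^2)B,\qquad [z_t,\dot z_t]=-sa^2\dot a\,[A,B].$$
The coefficient of $s$ in $\Delta_3(A+sB)$ is $-\frac1{48}P_{L^\perp}[A,[A,B]]\ne0$.

The coefficients of $\Delta_3$, written in the basis $(A_i)$, are analytic functions of the linearly independent tuple $(A_i)$. Indeed, $\mathcal W$ is represented by $1/m$ times the Gram matrix, and the integral converges uniformly under small complex perturbations. The bases of $L$ form two connected components, and changing the sign of $A_1$ exchanges them without changing $\mathcal W$. Hence $\Delta_3\not\equiv0$ for almost every basis.

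For the last claim, note that the linearly independent $m$-tuples form a connected set when $m<N$. It therefore suffices to find one $m$-dimensional space that is not a Lie triple system. For $A=E_{11}$ and $B=E_{12}+E_{21}+E_{22}$, we have $[A,[A,B]]=E_{12}+E_{21}\notin\operatorname{span}(A,B)$. Extend this span to dimension $m$ without including $E_{12}+E_{21}$. ∎

### B.2 Proof of Theorem 2

After rescaling time, we may assume that $\mathcal W=P_L$.

**(b) implies (c).** Let $Y=P_L(X^\star-I)$. We claim that $Y$ lies in a commuting subspace $\mathfrak a\subseteq L$ such that $P_L(D^k)\in\mathfrak a$ for all $D\in\mathfrak a$ and $k\ge1$. For regular $Y$, this is Lemma 10. In general, take regular $Y_j\to Y$ and a subsequence along which $\mathfrak a(Y_j)$ converges in a Grassmannian. The required properties pass to the limit.

For $H\in\mathfrak a$, the gradient $P_L(e^H-I)-Y$ lies in $\mathfrak a$, and $\Lambda(H)$ is the identity on $\mathfrak a$. Hence $H_t,G_t\in\mathfrak a$ and $\dot H_t=-G_t$.

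**(c) implies (a).** This is (∗), since a commuting subspace is a Lie triple system.

**(a) implies (b).** Suppose that (7) fails, and let $k\ge2$ be the smallest exponent for which it does. By density, there is a regular $Y$ such that $B=P_L(Y^k)$ does not commute with $Y$. Let $\mathfrak a=\mathfrak a(Y)$. By Lemma 10,
$$P_L(D^l)\in\mathfrak a\qquad(D\in\mathfrak a,\ 1\le l<k). \tag{9}$$
Take $X^\star=I+\varepsilon Y$, so that
$$\dot H=\Lambda(H)u,\qquad u=\varepsilon Y-P_L(e^H-I).$$
Expand $H=\sum_{j\ge1}\varepsilon^jH_j(t)$ and $u=\sum_{j\ge1}\varepsilon^ju_j(t)$.

*Step 1: the coefficients up to order $k$.* Let $j\le k$, and suppose that $H_i$ and $u_i$ take values in $\mathfrak a$ for all $i<j$. The coefficient of $\varepsilon^j$ in $(\Lambda(H)-1)u$ consists of iterated commutators of these matrices, so it vanishes. Therefore $\dot H_j=u_j\in L$ and
$$\dot H_j=-H_j+F_j,\qquad H_j(0)=0.$$
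Here $F_1=Y$, and for $j\ge2$ the term $F_j$ is the coefficient of $\varepsilon^j$ in
$$-\sum_{l=2}^j\frac1{l!}P_L\Big(\Big(\sum_{i<j}\varepsilon^iH_i\Big)^l\Big).$$
If $j<k$, then $F_j\in\mathfrak a$ by (9), so $H_j,u_j\in\mathfrak a$ and the induction continues. In particular, $H_1=aY$ with $a=1-e^{-t}$.

If $j=k$, only the term $l=k$ can leave $\mathfrak a$, and $F_k\in-a^kB/k!+\mathfrak a$. Consequently,
$$H_k\in bB+\mathfrak a,\qquad u_k\in\dot bB+\mathfrak a,\qquad b(t)=-\frac{e^{-t}}{k!}\int_0^te^sa(s)^k\,ds.$$

*Step 2: the leading term of (8).* By Step 1, the first term of $[H,u]$ that can be nonzero is
$$\varepsilon^{k+1}\big([H_1,u_k]+[H_k,u_1]\big)=\varepsilon^{k+1}(a\dot b-b\dot a)[Y,B].$$
Hence
$$\Delta(\varepsilon Y)=\frac{\gamma\,\varepsilon^{k+2}}{12}P_{L^\perp}[Y,[Y,B]]+O(\varepsilon^{k+3}),\qquad \gamma=\int_0^\infty a^3\,\frac d{dt}\Big(\frac ba\Big)dt.$$

*Step 3: this term is nonzero.* The quantity
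$$-k!\,\frac{b(t)}{a(t)}=\frac{\int_0^te^sa(s)^k\,ds}{\int_0^te^s\,ds}$$
is a running weighted average of a strictly increasing function. It is therefore strictly increasing, and $\gamma<0$. Moreover, $Y^k-B\in L^\perp$, and self-adjointness of $\operatorname{ad}_Y$ gives
$$\langle Y^k-B,[Y,[Y,B]]\rangle=\langle[Y,Y^k-B],[Y,B]\rangle=-\|[Y,B]\|^2\ne0.$$
Thus $\Delta(\varepsilon Y)\ne0$ for small $\varepsilon\ne0$, which contradicts (a). ∎

### B.3 Proof of Proposition 3

Suppose that $L$ is closed under squaring, and write $\{A,B\}=AB+BA$. For $A,B\in L$, the space $L$ contains $\{A,B\}$ by polarization, and it contains $2ABA=\{A,\{A,B\}\}-\{A^2,B\}$. Hence the update $X\mapsto(I-\frac\eta2G)X(I-\frac\eta2G)$ preserves $I+L$.

The space $L$ is also a Lie triple system, since $[A,[A,B]]=\{A^2,B\}-2ABA$. By Appendix B.1, $X^{\rm MD}$ lies in the closure of $\exp(L)\subseteq I+L$. The first claim follows because $\mathcal A$ is injective on $I+L$.

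For the converse, take $X^\star=I+\varepsilon Y$ with $Y\in L$. Near $I$,
$$G_{t+1}=(1-\eta\mathcal W)G_t+O\big((\|X_t-I\|+\|G_t\|)\|G_t\|\big),$$
and $1-\eta\mathcal W$ is a strict contraction of $L$. By induction, for small $\varepsilon$ and some fixed $\rho<1$,
$$X_t=I+O(\varepsilon),\qquad G_t=-\varepsilon\mathcal W(1-\eta\mathcal W)^tY+O(\varepsilon^2\rho^t).$$
In particular, $X_t$ converges to a positive definite zero of $f$.

We have $\log(e^Se^He^S)=H+2S+O((\|H\|+\|S\|)^2\|S\|)$, because the quadratic terms cancel and the remainder vanishes at $S=0$. Apply this with $S=\log(I-\frac\eta2G_t)$ and sum over $t$:
$$P_{L^\perp}H_\infty=-\frac{\eta^2}4P_{L^\perp}\sum_{t\ge0}G_t^2+O(\varepsilon^3).$$
Let $B_i$ be an eigenbasis of $\mathcal W$ on $L$, with eigenvalues $w_i$, and let $Y=\sum_ic_iB_i$. The coefficient of $\varepsilon^2$ in $\sum_tG_t^2$ is
$$\sum_{i,j}c_ic_j\frac{w_iw_j}{1-(1-\eta w_i)(1-\eta w_j)}B_iB_j.$$
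All the fractions are positive. So this matrix lies in $L$ for every $c$ only if $\{B_i,B_j\}\in L$ for all $i,j$, that is, only if $L$ is closed under squaring. Otherwise $H_\infty\notin L$ for some $Y$ and small $\varepsilon$, and (4) completes the proof. ∎

### B.4 Proof of Theorem 4

We may assume $n\ge5$, since otherwise $L^\perp=0$. Let $Y$ be regular. If $v,w$ were orthonormal vectors in one eigenspace of $Y$, then Lemma 10 would give $vw^\top+wv^\top\in L^\perp$. So $Y$ has simple spectrum. Work in its eigenbasis, labeling the eigenvalues so that $\lambda_1\ne0$.

For $Y'\in L$ near $Y$, let $v(Y')$ and $w(Y')$ be the unit eigenvectors near $e_1$ and $e_2$. Their derivatives at $Y$ in the direction $B$ are
$$\dot v=\sum_{j\ne1}\frac{B_{j1}}{\lambda_1-\lambda_j}e_j,\qquad \dot w=\sum_{j\ne2}\frac{B_{j2}}{\lambda_2-\lambda_j}e_j.$$
The $2n-3$ functionals $B_{j1}$ ($j\ge2$) and $B_{j2}$ ($j\ge3$) are linearly independent on $L$. Indeed, a relation among them would be a nonzero element of $L^\perp$ supported on two rows and two columns, hence of rank at most four. The manifold of orthonormal pairs has dimension $2n-3$. Therefore the pairs $(v(Y'),w(Y'))$ cover a nonempty open subset $\Omega$ of it.

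For such a pair, $vv^\top$ is a polynomial in $Y'$ without constant term. By (7), $P_L(vv^\top)$ commutes with $Y'$. As $Y'$ has simple spectrum, $w$ is an eigenvector of $P_L(vv^\top)$.

Fix $v$ in the projection $O$ of $\Omega$ to the first vector. The corresponding vectors $w$ fill an open subset of the unit sphere of $v^\perp$, so one eigenspace of $P_L(vv^\top)$ contains $v^\perp$. It follows that
$$P_{L^\perp}(vv^\top)=p(v)\,vv^\top+q(v)\,I\qquad(v\in O)$$
for some scalars $p(v)$ and $q(v)$.

If $p$ were nonzero at two non-parallel vectors, a linear combination of the two matrices would be a nonzero element of $L^\perp$ of rank at most two. So $p$ vanishes on $O$, except possibly on one line. Since $O$ is open in the sphere, the remaining matrices $vv^\top$ span $\mathbb S^n$. Hence $L^\perp\subseteq\mathbb RI$. ∎

### B.5 Proof of Corollary 5

**Convergence and dichotomy.** We have
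$$[\overline A,[\overline A,\overline B]]=\overline{AA^\top B-2AB^\top A+BA^\top A}. \tag{10}$$
So the space of all matrices $\overline A$ is a Lie triple system. By (5) and (6), $Z_tZ_t^\top=\exp(\overline{H_t})$ for some $H_t\in\mathbb R^{n\times n'}$. Reading off the blocks gives
$$U_tU_t^\top=\cosh\sqrt{H_tH_t^\top}\succeq I,\qquad V_tV_t^\top=\cosh\sqrt{H_t^\top H_t}\succeq I,\qquad \nabla\Phi_1(U_tV_t^\top)=H_t.$$
With $G=\nabla f(UV^\top)$, the loss decreases at a rate proportional to $\|GV\|^2+\|G^\top U\|^2\ge2\|G\|^2\ge cf$. So $f$ decays exponentially and $\int\|G_t\|\,dt<\infty$. By (2), both $Z_t$ and $Z_t^{-1}$ converge.

The limit minimizes $\Phi_1$ among the zeros of $f$ exactly when $H_\infty\in\operatorname{span}(A_i)$. This is also condition (4) for the symmetric problem.

The map $y\mapsto H_\infty$ is analytic on $\mathbb R^m$. Near any given $y$, it is obtained by composing the flow up to a large fixed time with the limit map of Lemma 8 and the logarithm. So the condition holds either everywhere or on a null set.

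**Matrix completion.** If all components are complete bipartite, then $\operatorname{span}(A_i)$ is a sum of full blocks with disjoint rows and columns. It is closed under the product in (10), and Theorem 1 applies.

Otherwise, some row and column are at distance three in the graph. Equivalently, some $2\times2$ submatrix has exactly three observed entries. For a target supported on this submatrix, $H_t$ stays supported on it by (5), (6) and (10). It then follows the flow of the $2\times2$ problem, up to a rescaling of time.

In that problem, let the entry $(2,2)$ be the unobserved one, and put
$$Y=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}3&2\\2&0\end{pmatrix}.$$
Then $P_L(\overline Y^3)=\overline B$ and $YB^\top\ne BY^\top$, so (7) fails. By Theorem 2 and the dichotomy, the algorithms disagree for almost all values of the three entries. Choose such values with $y_{11}\ne0$, so that they have a rank-one completion.

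The unobserved part of $H_\infty$ is thus an analytic function of $(P,Q)$ that is not identically zero. Hence it is nonzero almost everywhere. ∎

### B.6 Proof of Theorem 6

The map $((A_i)_i,U)\mapsto\mathcal A(UU^\top)$ is a submersion wherever $U\ne0$, as one sees by varying only the $A_i$. By the parametric transversality theorem [9], for almost every tuple, zero is a regular value of $U\mapsto\mathcal A(UU^\top)$ on $\{U\ne0\}$. The gradients of the components are $2A_iU$, so this is the stated hypothesis.

Assume the hypothesis, and let $f_0=f(X_0)$. We claim that there are $\rho,c>0$ such that
$$\Big\|\sum_ir_iA_iU\Big\|\ge c|r|\quad\text{for all }r\in\mathbb R^m,\text{ whenever }\|U\|\ge\rho\text{ and }f(UU^\top)\le f_0.$$
Otherwise there would be unit vectors $r^{(j)}$ and matrices $U_j$ with $\|U_j\|\to\infty$, with $\mathcal A(U_jU_j^\top)$ bounded, and with $\sum_ir^{(j)}_iA_iU_j\to0$. A cluster point of $(r^{(j)},U_j/\|U_j\|)$ would violate the hypothesis.

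Thus $\|G_tU_t\|\ge c'\sqrt{f(X_t)}$ whenever $\|U_t\|\ge\rho$. At such times, unless the flow is already stationary at a zero of $f$,
$$-\frac d{dt}\sqrt{f(X_t)}=\frac{\|G_tU_t\|^2}{2\sqrt{f(X_t)}}\ge c'\|\dot U_t\|.$$
The part of the trajectory outside the ball of radius $\rho$ therefore has length at most $\sqrt{f_0}/c'$. So $U_t$ is bounded, and Lemma 9 applies. ∎

### B.7 Proof of Theorem 7

Let $\mathcal M=\exp(\widehat L)$, a connected manifold. By (5) and (6), a run that starts in $\mathcal M$ stays there, and so does its limit if it is positive definite. A run never increases the rank. Hence every reachable positive definite matrix lies in $\mathcal M$. We prove the reverse inclusion in two steps.

**Step 1: constant controls.** For a square matrix $B$, let $V_B(X)=\frac12(BX+XB^\top)$. For $B\in\widehat L$, these vector fields are tangent to $\mathcal M$ by (5) and (6). They span each tangent space, because $B\mapsto V_B(X)$ is injective on $\mathbb S^n$ when $X\succ0$.

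The bracket of $V_A$ and $V_B$ is a fixed nonzero multiple of $V_{[A,B]}$. The matrix Lie algebra generated by $L$ contains $\widehat L$. So the fields $V_B$, $B\in L$, together with their iterated brackets, span every tangent space of $\mathcal M$. By Chow's theorem [8], any two points of $\mathcal M$ are then joined by a finite composition of their flows
$$\phi_B(X)=e^{B/2}Xe^{B/2},\qquad B\in L.$$

Let $F_k(B_1,\dots,B_k)=\phi_{B_k}\circ\cdots\circ\phi_{B_1}(I)$. Following Krener [15], choose $k$ and $b\in L^k$ so that the rank of $F_k$ at $b$ is maximal over all choices. The image of a small neighborhood of $b$ is a submanifold. Every $V_B$, $B\in L$, is tangent to it, since otherwise $F_{k+1}$ would have larger rank. The brackets are then tangent as well, so $F_k$ is a submersion into $\mathcal M$ at $b$.

Given $X\in\mathcal M$, append flows that carry $F_k(b)$ to $X$. They are diffeomorphisms of $\mathcal M$. We obtain a map $F=F_{k'}$ that takes the value $X$ at a point where it is a submersion.

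**Step 2: converged runs.** For $S\succ0$ and small $B\in L$, let $T_B(S)$ be the limit of the flow started at $S$ with the realizable observations $\mathcal A(S+V_B(S))$. By Lemma 8, $T_B(S)$ is jointly continuous in $(B,S)$. Writing $\Gamma=-\int_0^\infty G_t\,dt\in L$, the same lemma gives
$$T_B(S)=S+V_\Gamma(S)+O(\|B\|^2).$$
Applying $\mathcal A$ yields $\mathcal A(V_{\Gamma-B}(S))=O(\|B\|^2)$. Since $K(S)$ is positive definite, $\Gamma=B+O(\|B\|^2)$. Thus $T_B(S)=\phi_B(S)+O(\|B\|^2)$, uniformly for $S$ in compact subsets of the positive definite cone.

In the definition of $F$, replace each $\phi_{B_i}=(\phi_{B_i/\ell})^\ell$ by $(T_{B_i/\ell})^\ell$, and call the result $F^{(\ell)}$. Each step has error $O(\ell^{-2})$, and $\phi_{B_i/\ell}$ is $(1+O(1/\ell))$-Lipschitz. Hence, on any compact set and for large $\ell$, the map $F^{(\ell)}$ is defined, continuous and within $O(1/\ell)$ of $F$. Its values are reachable points of $\mathcal M$.

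Use the logarithm as a chart on $\mathcal M$, and let $\sigma$ be a continuous right inverse of $F$ on a small closed ball centered at $X$. Then $F^{(\ell)}\circ\sigma$ converges uniformly to the identity on this ball. By Brouwer's fixed point theorem, it takes the value $X$ for large $\ell$. So $X$ is reachable.

**The remaining claims.** The map $\mathcal A$ is a submersion on $\mathcal M$, because $K\succ0$. If $y$ has a positive definite solution, then $X^{\rm MD}\succ0$: at a singular matrix, the derivative of $\Psi$ toward that solution is $-\infty$. By (4), $X^{\rm MD}\in\mathcal M$. The level set is therefore a nonempty manifold of dimension $\dim\widehat L-\dim L$.

Finally, for almost every pair $(A_1,A_2)$ the following hold:

- $\operatorname{tr}A_1\ne0$;
- the eigenvalue gaps $|a_i-a_j|$, $i<j$, of $A_1$ are nonzero and distinct;
- $A_2$ has no zero entry in an eigenbasis of $A_1$.

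In that basis, suitable polynomials in $\operatorname{ad}_{A_1}^2$ applied to $A_2$ give $S_{ij}=E_{ij}+E_{ji}\in\widehat L$ for $i\ne j$. Then
$$[S_{ij},[S_{ij},A_1]]=2(a_i-a_j)(E_{ii}-E_{jj})\in\widehat L.$$
So $\widehat L$ contains all traceless symmetric matrices as well as $A_1$, and it equals $\mathbb S^n$. ∎
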